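\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sk}{\mathsf k}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\res}{\Sigma^{\mathrm{res}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Graphical Lasso and Thresholding:\\ A Sharp Transition at $nd/2$ Edges and the Exact Law Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical Lasso (GL) is known to select the same graph as thresholding of the sample correlations under conditions that make this graph very sparse. This paper determines how far the equivalence extends, and what replaces it, for $n$ samples of $d$ independent Gaussian variables in an ultra-high-dimensional regime. Let $\lambda_c$ be the level at which thresholding keeps $n$ neighbors per vertex on average. It is shown that the two graphs share all but a vanishing fraction of their edges up to $nd/2$ edges, and that the GL has an asymptotically exact closed-form solution in this range. No gap or cycle condition is needed. At $nd/2$ edges the GL undergoes a phase transition. For a regularization coefficient $\lambda=(1-\theta)\lambda_c$ with $0<\theta<1$, every vertex has $(1+2\theta+o(1))n$ neighbors, and the GL shares a fraction $2\Phi(-\theta/\sqrt{1+2\theta})+o(1)$ of its edges with the thresholded graph of the same size. These formulas follow from an explicit limit law for the selected correlations and the nonzero entries of the solution, which holds simultaneously at all vertices and along the regularization path.
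\end{abstract}

\section{Introduction}

Graphical Lasso (GL) learns a graph from data by maximizing an $l_1$-penalized Gaussian likelihood \cite{YL,BED,FHT}. It is often applied when the number of variables $d$ is far larger than the number of samples $n$, and this is also when it is most expensive. A much cheaper procedure keeps the largest sample correlations and discards the rest. It is therefore important to know when solving the optimization problem produces a different graph.

The two procedures always give the same connected components \cite{MH,WFS}. Sojoudi \cite{Soj} gave conditions, in terms of the optimal solution, under which they give the same edges. Fattahi and Sojoudi \cite{FS} obtained conditions in terms of the data alone, together with a closed-form solution that is exact for acyclic graphs and approximate for graphs without short cycles. Their results were extended to chordal graphs and turned into fast algorithms in \cite{FZS,ZFS}. All of these conditions are sufficient ones, and they ask for a gap between the retained and the discarded correlations. The experiments in \cite{FS} show close agreement far more generally, and its authors point to the regime $n\ll d$ as the one where their formula should be most useful. It has remained open how many edges can be selected before the agreement ends, and what the GL does afterwards.

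In this paper, both questions are answered for independent variables. This is the model against which false edges are calibrated. Let $\lambda_c\sim\sqrt{2\log d/n}$ be the level at which the thresholded graph has $nd/2$ edges. It is proved that the GL and thresholding are asymptotically equivalent down to $\lambda_c$ and no further. At a fixed fraction of $\lambda_c$, thresholding keeps $d^{2-(\lambda/\lambda_c)^2+o(1)}$ edges, whereas the GL keeps
\[
\Big(3-\frac{2\lambda}{\lambda_c}+o(1)\Big)\frac{nd}{2}.
\]
Moreover, these edges are no longer the largest correlations. The GL acts as if each correlation had been perturbed by Gaussian noise of an explicit variance before being thresholded. The results concern the exact support of the optimal solution, however small its nonzero entries are.

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:con} concludes, and the proofs are given in the Appendix.

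{\bf Notations:} The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\ip{\cdot}{\cdot}$ is the standard inner product. The subscript ``off'' restricts an entrywise norm to the off-diagonal entries. The support graph $\supp(M)$ of a symmetric matrix has an edge $\{i,j\}$ whenever $i\ne j$ and $M_{ij}\neq0$. We write $y_+=\max\{y,0\}$ and $\mathrm{soft}_\lambda(y)=\mathrm{sign}(y)(|y|-\lambda)_+$. The standard normal distribution function is $\Phi$. Limits are taken as $d\to\infty$, and $o_P$ refers to convergence in probability.

\section{Problem Formulation}\label{sec:form}

Let $\Sigma$ be the sample correlation matrix of $n$ samples of $d$ independent, centered Gaussian variables. Equivalently, $\Sigma=XX^\top$, where the rows $x_1,\dots,x_d$ of $X$ are independent and uniform on the unit sphere of $\mathbb R^n$. Two estimators are compared.
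\begin{itemize}
\item {\bf Graphical Lasso:} $S=S(\lambda)$ is the unique solution of
\[
\min_{S\succ0}\ -\log\det(S)+\tr(\Sigma S)+\lambda\|S\|_{1,\mathrm{off}}.
\]
The number of edges of $\supp(S)$ is denoted by $k=k(\lambda)$.
\item {\bf Thresholding:} $\Sigma_k$ retains the $k$ off-diagonal pairs of $\Sigma$ of largest magnitude. As in \cite{FS}, the residue $\res(\lambda)$ has zero diagonal and off-diagonal entries $\mathrm{soft}_\lambda(\Sigma_{ij})$.
\end{itemize}

\begin{definition}
The {\bf overlap} $\omega(\lambda)$ is the fraction of the $k$ edges of $\supp(S)$ that belong to $\supp(\Sigma_k)$. The two methods are {\bf asymptotically equivalent} if $\omega(\lambda)\to1$ in probability.
\end{definition}

\begin{definition}
The {\bf critical level} $\lambda_c$ is defined by $\PP(|\Sigma_{12}|>\lambda_c)=n/d$. The {\bf residue scale} is $\alpha=1/(n\lambda_c)$. It is the typical amount by which a correlation above $\lambda_c$ exceeds $\lambda_c$.
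\end{definition}

The following conditions are in force throughout the paper.
\begin{itemize}
\item {\bf Condition i:} $n\ge(\log d)^{20}$ and $\log n=o(\sqrt{\log d})$.
\item {\bf Condition ii:} $\lambda\ge\epsilon\lambda_c$, where $\epsilon\in(0,1)$ is fixed and arbitrarily small.
\end{itemize}
Condition~i holds, for instance, if $d=\lfloor\exp(n^a)\rfloor$ with $0<a\le1/20$.

\section{Main Results}\label{sec:main}

The results are expressed through four functions of $\lambda$:
\begin{equation}\label{eq:par}
\theta=\Big(1-\frac{\lambda}{\lambda_c}\Big)_+,\qquad \kappa=1+2\theta,\qquad \sigma=\frac{2\theta}{\sqrt\kappa},\qquad D=\kappa\min\big\{1,e^{(\lambda_c-\lambda)/\alpha}\big\}.
\end{equation}

\subsection{Equivalence of GL and Thresholding}

\begin{theorem}\label{thm:count}
With probability tending to one, the following statements hold uniformly over $\lambda\ge\epsilon\lambda_c$:
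\begin{itemize}
\item Every vertex of $\supp(S)$ has degree $(D+o(1))n$. In particular, $k=(D+o(1))nd/2$.
\item The graphs $\supp(S)$ and $\supp(\Sigma_k)$ have $\big(2D\,\Phi(-\sigma/2)+o(1)\big)nd/2$ common edges.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:closed} below, which covers the case $k=o(nd)$, this gives a necessary and sufficient condition for equivalence.

\begin{corollary}\label{cor:iff}
Let $\lambda\ge\epsilon\lambda_c$ be a deterministic sequence with $d^2\,\PP(|\Sigma_{12}|>\lambda)\to\infty$. Then
\[
\omega(\lambda)=2\Phi\Big(-\frac{\theta}{\sqrt{1+2\theta}}\Big)+o_P(1).
\]
Hence the GL and thresholding are asymptotically equivalent if and only if $k\le(1+o_P(1))\,nd/2$.
\end{corollary}

\begin{example}{\rm
The limiting formulas take the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$\lambda/\lambda_c$ & 1 & 0.75 & 0.5 & 0.25 & 0.1\\\hline
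degree$/n$ & 1 & 1.5 & 2 & 2.5 & 2.8\\
overlap & 1 & 0.838 & 0.724 & 0.635 & 0.591
\end{tabular}
\end{center}
No fixed ratio $\lambda/\lambda_c$ produces degree $3n$, or an overlap below $2\Phi(-1/\sqrt3)\approx0.564$.}
\end{example}

\begin{remark}
The same model is used in \cite{GTT} to study the first knots of the GL path, and in \cite{BO} to study the selected graphs experimentally. The consistency results in \cite{RBLZ,RWRY} take $\lambda$ above the largest spurious correlation, where the graph in this model is empty. We are not aware of an earlier formula for the size of the GL graph in the range covered by Theorem~\ref{thm:count}.
\end{remark}

\subsection{Closed-form Solution: Up to $nd/2$ Edges}

The closed-form matrix $A(\lambda)$ of \cite{FS} has off-diagonal entries $-\res_{ij}/(1-(\res_{ij})^2)$, where $\res=\res(\lambda)$.

\begin{theorem}\label{thm:closed}
Let $\lambda\ge(1-o(1))\lambda_c$ be a deterministic sequence with $d^2\,\PP(|\Sigma_{12}|>\lambda)\to\infty$, and set $A=A(\max\{\lambda,\lambda_c\})$. Then $\supp(S)$ and $\supp(A)$ differ in $o_P(k)$ edges, and
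\[
\|S-A\|_{F,\mathrm{off}}=o_P\big(\|A\|_{F,\mathrm{off}}\big).
\]
\end{theorem}

The exact formula in \cite{FS} requires an acyclic graph, and hence $k<d$. Its approximate version requires a gap condition and has an error bound proportional to the number of simple paths between two vertices. Theorem~\ref{thm:closed} needs neither. It also shows that the threshold in the formula should not be lowered below $\lambda_c$, even when $\lambda$ is.

\subsection{Limit Law of the Optimal Solution}

Define
\[
u_{ij}=\frac{|\Sigma_{ij}|-\lambda_c}{\alpha},\qquad \chi_{ij}=\mathrm{sign}(\Sigma_{ij}).
\]
Let $\mathsf E$ be a standard exponential variable, let $\mathsf N$ be an independent standard normal variable, and set
\begin{equation}\label{eq:U}
\mathsf U=\mathsf E+\sigma\mathsf N-\sigma^2/2-\log D.
\end{equation}

\begin{theorem}\label{thm:law}
For every bounded Lipschitz function $\psi:\mathbb R^2\to\mathbb R$,
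\[
\sup_{\lambda\ge\epsilon\lambda_c}\ \max_{i}\ \bigg|\frac1n\sum_{j\ne i:\,S_{ij}\ne0}\psi\Big(u_{ij},\,-\frac{(1-\theta)\chi_{ij}S_{ij}}{\alpha}\Big)-D\,\E\,\psi\Big(\mathsf U,\frac{\mathsf E}{\kappa}\Big)\bigg|=o_P(1).
\]
\end{theorem}

If $\sigma=0$, the second argument is a function of the first in the limit, as it is for soft thresholding. If $\sigma>0$, it is not.

\vspace{2mm}
\noindent{\bf Sketch of the Proof:} Write $S\approx s(I-B)$, where $s$ is a scalar and $B$ has zero diagonal. The matrix $B$ turns out to be close in operator norm to $\mu P$, where $P$ projects onto the column space of $X$. For soft thresholding, $\mu$ is the degree divided by $n$. Positive-definiteness forces $\mu\le1$, which locates the transition. Below $\lambda_c$, the number $\mu$ stays at $1$ and $S^{-1}$ acquires a rank-$n$ term $\theta YY^\top$. The rows of $Y$ are displaced data points $x_i+\xi_i$, where $\xi_i$ is the part of $\sum_jB_{ij}x_j$ orthogonal to $x_i$. The optimality conditions then reduce to those of a quadratic program, which is solved by a Gaussian comparison. These steps require an a priori bound on the number of nearly active constraints. The limit law returns a strictly better bound, so the argument can be continued along the path, starting from large $\lambda$.\hfill$\blacksquare$

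\begin{remark}
Several tools are borrowed. The Maurey--Pisier argument \cite{Pis} was applied to kernel matrices in \cite{FM}, and the decoupling step below follows \cite{KRM,FZ}. Bounds of the type in \cite{FZ} lose a factor $\sqrt{\log d}$, which would leave an error of order one here, and the entries of $S$ are not a kernel. Both difficulties are handled by a smoothing argument in the spirit of noise sensitivity \cite{BKS}. The use of Gordon's theorem \cite{Gor} to identify an empirical law follows \cite{TOH,MM}; a version for several matrices appears in \cite{ABG}.
\end{remark}

\section{Conclusions}\label{sec:con}

For independent variables in ultra-high dimension, the GL can be replaced by thresholding exactly when it selects at most about $nd/2$ edges. Beyond this point, its degrees grow linearly from $n$ toward $3n$ as $\lambda$ decreases, and its graph separates from the thresholded graph at an explicit rate. The proofs use the symmetry of the model and Conditions~i and~ii. Dependent variables, dimensions polynomial in $n$, and sequences with $\lambda/\lambda_c\to0$ are not covered.

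\appendix
\section*{Appendix}

\section{Preliminaries}

Set $L=\log d$ and $\tau=n\alpha^2=\alpha/\lambda_c\sim1/(2L)$. Condition~i gives $n^{O(\log n)}=d^{o(1)}$. The constants $C,c>0$ may depend on fixed parameters, but not on $d$ or $\lambda$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-cL^2}$. Such failures are negligible in expectations of variables bounded by $d^{O(1)}$.

Let $P$ be the orthogonal projector onto the column space of $X$, and put $Q=I-P$ and $\Pi_i=I-x_ix_i^\top$. For a pair $e=\{i,j\}$, put $w_e=1+(-u_e)_+$, so that $w_e\le3L$. Let $\cE_M$ be the graph of pairs with $u_e\ge-M$.

The density of $\Sigma_{12}$ is proportional to $(1-y^2)^{(n-3)/2}$. Its logarithmic derivative shows that the density $\pi$ of $u_{12}$ satisfies
\begin{equation}\label{eq:dens}
\pi(u)=(1+o(1))\tfrac nd e^{-u}\ \text{ on compact sets},\qquad
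\pi(u)\le C\tfrac nd\max\{e^{-u/2},e^{-2u}\},
\end{equation}
and $\pi(u)\ge d^{-3}$ for $-1/\tau<u\le L$. We use the following standard facts, with distances measured in the Frobenius norm.

\begin{itemize}
\item[(F1)] If $f$ is $\Lambda$-Lipschitz on a set, there is a number from which $f(X)$ deviates on that set by more than $3\Lambda L/\sqrt n$ with probability at most $2e^{-4L^2}$. This is concentration on a product of spheres \cite{Led}, applied to a Lipschitz extension.

\item[(F2)] The logarithmic Sobolev and Poincar\'e inequalities hold with constant $C/n$ \cite{Led}. The Poincar\'e constant improves to $C/(mn)$ for functions orthogonal to all products of spherical harmonics of total degree at most $m$.

\item[(F3)] Let $G,G'$ be independent $d\times n$ matrices with i.i.d.\ $N(0,1/n)$ entries. Obtain $X$ and $X^t$ by normalizing the rows of $G$ and of $G\cos t+G'\sin t$. For a Lipschitz map $F$ into a normed space and $1\le q\le3L$,
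\[
\E\|F(X^t)-F(X)\|^q\le(Ct)^q\,\E\|\nabla F(X)[G']\|^q,
\]
where $\nabla F$ is the differential along the spheres. This is the argument of \cite{Pis}: integrate over the angle, and remove the row lengths by the contraction principle. The choice $t=\pi/2$ bounds $F-\E F$.

\item[(F4)] Suppose that a centered symmetric Gaussian matrix is supported on a graph of maximum degree $m$, and its upper entries have covariance at most $vI$. Its expected norm is at most $C\sqrt{v(m+L)}$. For independent entries this is \cite{BvH}, and the general case follows from Jensen's inequality.
\end{itemize}

\begin{definition}
A symmetric array $\phi_{ij}\in[0,1]$ is {\bf admissible} if $\sum_{j\ne i}\phi_{ij}w_{ij}\le Cn$ for every $i$. A graph is admissible if its adjacency matrix is.
\end{definition}

The law of $X$ is invariant under permutations of its rows, sign changes of its rows, and orthogonal maps of $\mathbb R^n$. The words invariant and equivariant refer to this group.

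\begin{definition}
A map of $X$ is {\bf regular} if it is equivariant and $C\sqrt L$-Lipschitz, and its differential has norm at most $C$ w.o.p.
\end{definition}

It suffices to check these properties on an invariant event that holds w.o.p. Indeed, one can extend the map by Kirszbraun's theorem and average the extension over the group. The differential is unchanged almost everywhere on the event, since the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Such extensions are used without further mention.

\begin{lemma}\label{lem:typ}
On an invariant event $\Omega$ with $\PP(\Omega^c)\le e^{-4L^2}$, the following hold.
\begin{itemize}
\item[(a)] $\max_{i\ne j}|\Sigma_{ij}|\le3L/\sqrt n$ and $\|\frac ndX^\top X-I\|\le d^{-1/3}$. Moreover, $\sum_{j\ne i}e^{-3w_{ij}}(1+(u_{ij})_+^2)\le Cn$ for all $i$. In particular, $\cE_M$ is admissible for fixed $M$.
\item[(b)] For every set $J$ of rows, $\|X_J\|^2\le C(1+|J|L/n)$.
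\item[(c)] For admissible $\phi$, all $i$ and all $v\in\mathbb R^n$, we have $\sum_j\phi_{ij}\ip{v}{\Pi_ix_j}^2\le C|v|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\PP(|\Sigma_{12}|>y)\le2e^{-ny^2/2}$, from \cite[Theorem 5.39]{Ver}, and from Bernstein's inequality with \eqref{eq:dens}. By the same theorem, a matrix with $m$ independent uniform unit rows in dimension $n$ or $n-1$ has squared norm at most $C(1+(m+y)/n)$, except with probability $2e^{-y}$. A union bound with $y=2|J|L+n$ gives (b).

Given $x_i$ and the $i$th row of $\Sigma$, the directions of the vectors $\Pi_ix_j$ are independent and uniform. Put $w(J)=\sum_{j\in J}w_{ij}$. By (a), $\sum_Je^{-3w(J)}\le e^{Cn}$. A union bound with $y=3w(J)+(C+1)n$ gives $\|X_J\Pi_i\|^2\le C(1+w(J)/n)$ for all $J$. This implies (c), because an extreme point of $\{\phi\in[0,1]^{d-1}:\sum_j\phi_jw_{ij}\le Cn\}$ has at most one fractional coordinate.
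\end{proof}

For $X,X'\in\Omega$, parts (b) and (c) give
\begin{equation}\label{eq:Slip}
\|(\Sigma-\Sigma')_{\mathcal H}\|_F\le C\sqrt L\,\|X-X'\|_F,\qquad \|(\nabla\Sigma[V])_{\mathcal H}\|_F\le C\|V\|_F.
\end{equation}
Here the subscript restricts a matrix to a graph $\mathcal H$, which has degrees $O(n)$ in the first bound and is admissible in the second. In particular, $\res(\lambda_c)$ is regular.

\section{Sparse Equivariant Matrices}

\begin{lemma}\label{lem:low}
Let $F$ be an equivariant, $d^{O(1)}$-Lipschitz, $d\times d$ matrix function. Assume that $|F_{ij}|\le n^C\mathbf 1\{u_{ij}\ge-M\}$ and that $\|\nabla F\|\le n^C$ w.o.p. If $m=O(\log n)$, the component of $F_{12}$ of total degree between $1$ and $m$ in $x_3,\dots,x_d$ has second moment at most $d^{-6/5}$.
\end{lemma}

\begin{proof}
For fixed $x_1,x_2$, this component is symmetric in $x_3,\dots,x_d$. The space of such symmetric functions has dimension at most $(2n)^m=d^{o(1)}$. It therefore suffices to show that $a=\E[F_{12}q\mid x_1,x_2]$ satisfies $\E a^2\le d^{-5/4+o(1)}$ for each unit vector $q$ in this space.

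Let $N=\lfloor d^{3/4}\rfloor$, $\bar q=\E[q\mid x_{N+1},\dots,x_d]$ and $\bar a(x_1,x_2)=\E[F_{12}\bar q\mid x_1,x_2]$. Each product of harmonics in $q$ involves at most $m$ points, so symmetry gives $\E(q-\bar q)^2\le mN/(d-2)$. Since $F_{12}$ is supported on an event of $(x_1,x_2)$ of probability $O(n/d)$, we obtain $\E(a-\bar a)^2\le d^{-5/4+o(1)}$. Furthermore,
\[
N(N-1)\,\E\bar a^2=\E\Big[\bar q\sum_{i\ne j\le N}\bar a(x_i,x_j)F_{ij}\Big].
\]
Given $x_1,\dots,x_N$, the variable $\bar q$ is centered and has variance at most one. By the conditional Poincar\'e inequality, the right side is at most $n^CN(\E\bar a^2)^{1/2}+o(1)$. Hence $\E\bar a^2\le n^C/N^2$.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $F$ be a regular symmetric $d\times d$ matrix function with zero diagonal, whose support graph is admissible w.o.p.
\begin{itemize}
\item[(a)] $\E F_{12}^2\le C\tau/d$ and $\E[F_{12}^2;\,|F_{12}|>y\alpha]\le C\tau/(dy^2)$ for each fixed $y\ge1$, with $C$ independent of $y$. Moreover, w.o.p.\ every row of $F$ has norm at most $C\sqrt\tau$.
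\item[(b)] With $\mu_F=d\,\E[F_{12}\Sigma_{12}]$, we have $\|F-\mu_FP\|=o(1)$ w.o.p.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $f=(|F_{12}|-y\alpha)_+$. Since $\PP(f\ne0)\le Cn/d$, the entropy of $f^2$ is at least $\frac L2\E f^2$. Thus (F2) gives
\[
\E f^2\le C\alpha^2\big(\PP(f\ne0)+d^{-10}\big).
\]
The choice $y=0$ gives the first bound. Chebyshev's inequality and a second use of the display, at $y/2$, give the second. The bound on the rows follows from (F1).

(b) \emph{Truncation.} Fix $M\ge1$ and let $\Psi_{ij}=\alpha\min\{M,(u_{ij}+2M)_+\}$. Write $F=F'+F''$, where $F'_{ij}$ is $F_{ij}$ clipped to $[-\Psi_{ij},\Psi_{ij}]$. By \eqref{eq:Slip}, both parts have differentials of norm at most $C$ w.o.p., with $C$ independent of $M$. If $F''_{ij}\ne0$, then $F_{ij}\neq0$, and either $w_{ij}>M$ or $|F_{ij}|>M\alpha$. Hence $F''$ has degrees at most $Cn/M$ w.o.p. Sign symmetry gives $\E F''=0$, so (F3) and (F4) yield
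\[
|\mu_{F''}|\le 2\,\E\|F''\|\le CM^{-1/2}+o(1).
\]

\emph{Smoothing.} Fix a small $t>0$ and let $Tf(X)=\E[f(X^t)\mid X]$. By (F3) and (F4), $\E\|F'-TF'\|\le Ct$. The operator $T$ acts on each point separately, and it multiplies harmonics of degree $m$ by a number $\rho_m\in[0,\cos^mt]$. Indeed, such a harmonic, viewed as a function of the unnormalized Gaussian row, is orthogonal to all polynomials of lower degree. Also, $\rho_1\to\cos t$. Let $m_0=\lceil C_t\log n\rceil$ with $C_t$ large.

\emph{Kernels.} Let $\sk$ be a function of $\Sigma_{12}$ with $|\sk|\le\Psi_{12}$. Its eigenvalue on harmonics of degree $m$ is $\hat\sk_m=\E[\sk\,G_m(\Sigma_{12})]$. Here $G_m(y)=\E(y+\mathrm i\sqrt{1-y^2}\,\zeta)^m$ is the normalized Gegenbauer polynomial, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. For $m\ge2$, this gives $|G_m(y)|\le y^2+1/(n-1)$, and so $|\hat\sk_m|\le C\lambda_c/d$. Therefore, the kernel $\sk^\circ=T\sk-\hat\sk_0-\rho_1^2\hat\sk_1n\Sigma_{12}$ satisfies
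\[
\|\sk^\circ\|_{\mathrm{op}}\le C\lambda_c/d,\qquad \|\sk^\circ\|_\infty\le C\alpha,\qquad
\|\sk^\circ\|_{L^2}^2\le\frac{n^{m_0+1}}{d^2}+\frac{C\cos^{4m_0}t}{d}\le\frac{n^{-20}}d.
\]
We claim that
\begin{equation}\label{eq:ker}
\E\big\|(\sk^\circ(x_i,x_j))_{i\ne j}\big\|\le C\big(d\|\sk^\circ\|_{\mathrm{op}}+\sqrt{dL}\,\|\sk^\circ\|_{L^2}+L\|\sk^\circ\|_\infty\big)=o(1).
\end{equation}
By decoupling \cite[Theorem 3.1.1]{dG}, the first arguments may be replaced by independent copies. By \cite[Theorem 5.48]{Ver}, a matrix with $d$ i.i.d.\ rows $v_i$, in any dimension, has root-mean-square norm at most
\[
(d\,\|\E\,v_1\otimes v_1\|)^{1/2}+C(L\,\E\max_i|v_i|^2)^{1/2}.
\]
Apply this conditionally on $X$. The second-moment matrix is then the Gram matrix of the functions $\sk^\circ(\cdot,x_j)\in L^2$, to which the same bound applies. Bernstein's inequality controls the row norms, and \eqref{eq:ker} follows.

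\emph{Conclusion.} Take $\sk=\E[F'_{12}\mid x_1,x_2]$. Then $\hat\sk_0=0$ and $d\hat\sk_1=\mu_{F'}$. By \eqref{eq:ker} and Lemma~\ref{lem:typ}(a), the matrix of $T\sk$ is within $o(1)$ of $\rho_1^2\mu_{F'}P$ in expected norm.

It remains to bound the matrix $H_{ij}=T(F'_{ij}-\sk(x_i,x_j))$. Apply $T$ first in $x_3,\dots,x_d$ to $F'_{12}-\sk$. By Lemma~\ref{lem:low}, the result has second moment at most $d^{-6/5}+C\cos^{2m_0}t/d\le n^{-20}/d$. It is supported on $\{u_{12}\ge-2M\}$, and $T$ contracts $L^1$. Hence $\E|H_{12}|\le Cn^{-9}/d$.

Let $R$ be the set of rows of $H$ with absolute sum above $n^{-4}$, so that $\E|R|\le Cdn^{-5}$. We have $|H_{ij}|\le2T\Psi_{ij}$, so all absolute row sums are at most $n$ w.o.p.\ by Bernstein's inequality. The Schur test shows that the part of $H$ outside $R\times R$ has norm $o(1)$. Finally, \eqref{eq:ker} for the even kernel $\Psi$ gives
\[
\E\|H_{RR}\|\le2\,\E\|(T\Psi)_{RR}\|\le2\,\E\Psi_{12}\,\E|R|+o(1)=o(1).
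\]
Letting $t\to0$ and then $M\to\infty$ gives $\E\|F-\mu_FP\|\to0$. Now (F1) completes the proof.
\end{proof}

\section{A Quadratic Program}

Fix $\gamma\ge0$ and $\nu\in\mathbb R$. For $e=\{i,j\}$, let $a_{ie}=\chi_e\Pi_ix_j$. For a vector $b$ indexed by $\cE_M$, let $(\cA b)_i=\sum_{e\ni i}b_ea_{ie}$. The maximizer $b^*$ of
\[
\cQ(b)=\ip{u-\nu}{b}-\tfrac12|b|^2-\tfrac\gamma2|\cA b|^2\qquad\text{over } b\ge0
\]
is characterized by $b^*=r^*_+$, where $r^*=u-\nu-\gamma\cA^\top\cA b^*$. In particular, $|b^*|\le|(u-\nu)_+|\le C\sqrt{nd}$ w.o.p.

In this section, $\kappa,\sigma,D$ are defined through a solution $\mu>0$ of
\begin{equation}\label{eq:state}
\eta=\frac{\gamma}{1+\gamma\mu},\qquad\kappa=1+2\eta,\qquad\sigma^2=\frac{4\eta^2\mu}{\kappa},\qquad D=\mu\kappa=e^{\sigma^2/2-\nu},
\end{equation}
and $\mathsf U$ is defined by \eqref{eq:U}. A solution exists because $\mu\kappa e^{-\sigma^2/2}$ runs continuously from $0$ to $\infty$. These numbers will later be identified with \eqref{eq:par}.

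\begin{lemma}\label{lem:qp}
(a) If $\psi(u,b)$ is bounded and Lipschitz and vanishes for $b\le\delta$, where $\delta>0$, then
\[
\lim_{M\to\infty}\limsup_{d\to\infty}\Big|\frac2{nd}\,\E\sum_{e\in\cE_M}\psi(u_e,b_e^*)-D\,\E\psi(\mathsf U,\mathsf E/\kappa)\Big|=0.
\]
(b) For fixed $M>M_0+1$ and $\delta>0$, the expected number of $e\in\cE_{M_0}$ with $|r^*_e|\le\delta$ is at most $(C_{M_0}\delta+o(1))nd$.
\end{lemma}

\begin{proof}
\emph{Step 1: an independent model.} Consider the same program when the $u_e$ are i.i.d.\ with density $\pi$, and the $a_{ie}\in\mathbb R^{n-1}$ are independent with i.i.d.\ $N(0,1/n)$ entries. We claim that $(nd)^{-1}\E\sum_{\cE_M}\psi(u_e,r^*_e)$ differs by $o(1)$ between the two models, for fixed $M$ and every bounded Lipschitz $\psi$.

In both models, $\|\cA\|\le C_M$ and the degrees are at most $C_Mn$ w.o.p. Projected gradient ascent from zero therefore converges to $b^*$ at a geometric rate independent of $d$, and it suffices to compare a fixed iterate. Normalizing the $a_{ie}$ to unit length changes $\cA$ by $o(1)$ in norm. The iterate on the edges at vertex $1$ then depends only on a neighborhood of fixed depth, on its marks $u_e$, and on the Gram matrix of the directions $a_{ie}$ at each of its vertices.

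Explore this neighborhood in the original model by breadth-first search. The neighbors of $i$ are the points in the double cap $\{x:|\ip{x}{x_i}|\ge\lambda_c-M\alpha\}$. With probability $1-o(1)$, only $n^{O(1)}$ points are revealed, and their inner products are at most $1/4$ in magnitude. The double caps of two such points intersect in measure at most $d^{-3/2}$, by the tail bound in the directions $x_i\pm x_j$.

When $i$ is explored, the unrevealed points are independent and uniform outside the caps already explored. Up to an error $d^{-1/2+o(1)}$ in total variation, the new neighbors of $i$ are thus a binomial number of independent uniform points of its double cap, and they create no cycle. For such a point, $u_e$ is independent of the direction of $a_{ie}$, which is uniform in $x_i^\perp$. The direction from $i$ to its parent is already known, but its value does not affect the law of the Gram matrix at $i$. The independent model has the same description, which proves the claim. We now work in that model.

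\emph{Step 2: proof of (b).} Fix an edge $e$ and everything except $u_e$. Maximizing $\cQ$ over the other coordinates leaves $(u_e-\nu)b_e-b_e^2/2+g(b_e)$. The function $g$ is concave and does not depend on $u_e$. Its derivative is Lipschitz with constant $\gamma(|a_{ie}|^2+|a_{je}|^2)$, which is at most $3\gamma$ w.o.p. Since $r_e^*=u_e-\nu+g'(b_e^*)$, the inequality $|r^*_e|\le\delta$ confines $u_e$ to an interval of length $2(1+3\gamma)\delta$. Now use \eqref{eq:dens}.

\emph{Step 3: Gaussian comparison.} Let $A_i$ have columns $a_{ie}$, and let $b_i=(b_e)_{e\ni i}$. Write
\[
-\tfrac12|\cA b|^2=\min_{v}\sum_i\big(\tfrac12|v_i|^2-v_i^\top A_ib_i\big).
\]
Let the scalars $\zeta_i$ and the vectors $g_i,g_i'$ be independent standard Gaussians, and compare the processes
\[
\sum_i\Big(v_i^\top A_ib_i+\frac{\zeta_i|v_i||b_i|}{\sqrt n}\Big)\qquad\text{and}\qquad\frac1{\sqrt n}\sum_i\big(|b_i|\ip{g'_i}{v_i}+|v_i|\ip{g_i}{b_i}\big).
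\]
The covariance of the first exceeds that of the second by
\[
\frac1n\sum_i\big(|v_i||v_i'|-\ip{v_i}{v_i'}\big)\big(|b_i||b_i'|-\ip{b_i}{b_i'}\big)\ge0,
\]
with equality if $v=v'$ or $b=b'$. Gordon's theorem \cite{Gor} states that, after adding any continuous deterministic function, the min--max of the first process over compact sets is stochastically larger than that of the second. This applies with either variable in the outer position.

Restrict $b$ to $\mathcal B_0=\{b\ge0:|b|\le C\sqrt{nd}\}$, and $v$ to a sufficiently large ball of radius $O(\sqrt{nd})$. The terms with $\zeta_i$ are then $o_P(nd)$. Minimizing the second process over $v$ gives
\[
\tilde\cQ(b)=\ip{u-\nu}{b}-\tfrac12|b|^2-\frac\gamma{2n}\sum_i\big(|g_i'||b_i|+\ip{g_i}{b_i}\big)_+^2 .
\]
Let $\mathcal B\subseteq\mathcal B_0$ be closed and determined by $u$, and let $y<y'$. We obtain
\begin{equation}\label{eq:gordon}
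\begin{aligned}
\PP\big(\max\nolimits_{\mathcal B}\cQ\ge y'nd\big)&\le\PP\big(\max\nolimits_{\mathcal B}\tilde\cQ\ge ynd\big)+o(1),\\
\PP\big(\max\nolimits_{\mathcal B_0}\cQ\le ynd\big)&\le\PP\big(\max\nolimits_{\mathcal B_0}\tilde\cQ\le y'nd\big)+o(1).
\end{aligned}
\end{equation}
The second line also uses the minimax theorem for $\cQ$ and weak duality for $\tilde\cQ$.

\emph{Step 4: proof of (a).} Put $G_e=(g_{ie}+g_{je})/\sqrt2$ and $b_e^\circ=(u_e-\nu-\sigma G_e)_+/\kappa$. At each vertex, the pairs $(z,G)=(u-\nu-\sigma G,G)$ have limiting intensity $nDe^{-z}\Phi'(G+\sigma)\,dz\,dG$. Hence the pairs $(u_e,b^\circ_e)$ with $b^\circ_e>0$ have mass $nD$ and the law of $(\mathsf U,\mathsf E/\kappa)$. The restriction $u\ge-M$ changes the corresponding averages by $O(e^{-cM^2})$.

Let $\beta=\sqrt{2D}/\kappa$, so that $\sigma=\sqrt2\eta\beta$. The sums at a vertex have independent terms and $n\ge L^{20}$. Thus, uniformly in $i$ and up to errors $O(e^{-cM^2})+o_P(1)$,
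\[
\frac{|b_i^\circ|}{\sqrt n}=\beta,\qquad\frac{\ip{g_i}{b_i^\circ}}n=-\eta\beta\mu,\qquad\frac\gamma n\big(|g_i'||b_i^\circ|+\ip{g_i}{b_i^\circ}\big)=\eta\beta .
\]
The gradient of $\tilde\cQ$ at $b^\circ$ therefore has coordinates $u_e-\nu-\sigma G_e-\kappa b_e^\circ$, up to an error of norm $(Ce^{M/2-cM^2}+o_P(1))\sqrt{nd}$. These coordinates vanish where $b_e^\circ>0$ and are nonpositive elsewhere. Since $\tilde\cQ$ is $1$-strongly concave,
\[
\tilde\cQ(b)\le\tilde\cQ(b^\circ)-\tfrac14|b-b^\circ|^2+(\delta_M+o_P(1))nd\qquad(b\ge0),
\]
where $\delta_M\to0$ as $M\to\infty$. Also, $\tilde\cQ(b^\circ)/(nd)$ converges in probability to a constant.

Let $\mathcal B$ consist of those $b\in\mathcal B_0$ for which $\frac2{nd}\sum_e\psi(u_e,b_e)$ differs from the claimed limit by at least $\delta'>0$. We have $|\psi(u,z)-\psi(u,z')|\le C(z+z')|z-z'|$ for $z,z'\ge0$. Thus, for large $M$ and with probability tending to one, $\mathcal B$ is at distance at least $c\delta'\sqrt{nd}$ from $b^\circ$, with $c$ independent of $M$. By \eqref{eq:gordon}, $\PP(b^*\in\mathcal B)\to0$ for large $M$. This proves (a).
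\end{proof}

\section{Analysis of the GL}

Let $W=S^{-1}$. The optimality conditions are
\begin{equation}\label{eq:kkt}
W_{ii}=1,\qquad W_{ij}-\Sigma_{ij}\in\lambda\,\partial|S_{ij}|\quad(i\ne j).
\end{equation}
On $\Omega$, we have $S=I$ for $\lambda\ge\lambda_{\max}:=4L/\sqrt n$. We therefore assume that $\epsilon\lambda_c\le\lambda\le\lambda_{\max}$. The nearly active constraints are counted by
\[
\varphi_{ij}=\exp\Big(-\frac L\alpha\big(\lambda-|W_{ij}-\Sigma_{ij}|\big)\Big),\qquad f_i=\sum_{j\ne i}w_{ij}\varphi_{ij}.
\]
With $K=20/\epsilon$, define the invariant event
\[
\cG_\lambda=\Omega\cap\{\|S\|\le K\}\cap\{\max\nolimits_if_i\le Kn\}.
\]
Since $\varphi=1$ on $\supp(S)$, both $\varphi$ and $\supp(S)$ are admissible on $\cG_\lambda$. For two instances of the GL, put
\[
\Delta=\ip{S-S'}{W'-W}=\|W^{1/2}(S-S')W'^{1/2}\|_F^2 .
\]

\begin{lemma}\label{lem:stab}
(a) The matrices $S$ and $W$ are $d^{O(1)}$-Lipschitz in $X$ and $d^7$-Lipschitz in $\lambda$.

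(b) For $X,X'\in\cG_\lambda$, we have $\|S-S'\|_F+\sqrt\Delta\le C\sqrt L\|X-X'\|_F$. Almost everywhere on $\cG_\lambda$, the derivative $\dot S=\nabla S[V]$ satisfies $\|\dot S\|_F+\|W^{1/2}\dot SW^{1/2}\|_F\le C\|V\|_F$.

(c) The function $f_i$ is $CL^{7/2}n^{5/4}$-Lipschitz on $\cG_\lambda$. So is $\sum_j\varphi_{ij}\psi(u_{ij},\chi_{ij}S_{ij}/\alpha)$, if $\psi$ is bounded and Lipschitz and vanishes for $u\le-M$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, $\lambda\,\tr(S)\le\ip{S}{(1-\lambda)\Sigma+\lambda I}\le\ip SW=d$. Hence $\|S\|\le d^2$, while $\|W\|\le d$. Monotonicity of the subdifferential gives
\[
\frac{\|S-S'\|_F^2}{\|S\|\|S'\|}\le\Delta\le\ip{S-S'}{\Sigma'-\Sigma}+d\,|\lambda-\lambda'|\,\|S-S'\|_F .
\]
This proves (a). Together with \eqref{eq:Slip}, it proves (b), because $\supp(\dot S)\subseteq\supp(S)$ almost everywhere.

For (c), we have $|f_i-f_i'|\le\sum_jv_j(|W_{ij}-W'_{ij}|+|\Sigma_{ij}-\Sigma'_{ij}|)$ with $v_j=CL^2\alpha^{-1}(\varphi_{ij}+\varphi'_{ij})$. The off-diagonal entries of $W'$ and $\Sigma$ are at most $7L/\sqrt n$ in magnitude. For any choice of signs in $v$, it follows that
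\[
v^\top W'v+v^\top\Sigma v+|v|^2\le CL^6n^{5/2}.
\]
Since $W_{ii}=1$, we have $|((W-W')v)_i|\le(\Delta\,v^\top W'v)^{1/2}$. Also, $|((\Sigma-\Sigma')v)_i|\le(|X^\top v|+|v|)\|X-X'\|_F$. Now (b) gives the claim for $f_i$. The second function is treated in the same way.
\end{proof}

In the next two lemmas, $\lambda$ is any sequence for which
\begin{equation}\label{eq:hyp}
\PP(\cG_\lambda^c)\le e^{-L^2}.
\end{equation}
This hypothesis is verified in Appendix~\ref{app:end}. Let $s=\E S_{11}\in[1,K+1]$. Let $B$ be the off-diagonal part of $-S/s$, and let $\Xi$ have rows $\xi_i=\sum_jB_{ij}\Pi_ix_j$. The map $B$ is regular by Lemma~\ref{lem:stab}. By (F1) and Lemmas~\ref{lem:typ}(c) and~\ref{lem:spec}, w.o.p.,
\begin{equation}\label{eq:op}
S_{ii}=s+O(L^{3/2}/\sqrt n),\qquad\|S-s(I-\mu_BP)\|=o(1),\qquad\|B\|_F^2+\|\Xi\|_F^2\le Cd\tau .
\end{equation}

\begin{lemma}\label{lem:dec}
Under \eqref{eq:hyp}, there is a deterministic $\vartheta\ge0$ with $1-\vartheta=1/s+o(1)$, which is zero if $\limsup\mu_B<1$, such that the following holds. Put
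\[
\gamma=\frac\vartheta{1-\vartheta},\qquad U_e=B_e+\frac{\Sigma_e-W_e}{1-\vartheta},\qquad h_e=\frac{\chi_e(U_e-\Sigma_e)}\alpha .
\]
For every array $\phi$ that is admissible w.o.p.\ and every fixed $M$,
\begin{equation}\label{eq:h}
\E\sum_e\phi_e\big(|h_e|-w_e/8\big)_+^2\le Cnd,\qquad
\E\sum_{e\in\cE_M}\Big(h_e+\frac\gamma\alpha(\cA^\top\Xi)_e\Big)^2=o(nd).
\end{equation}
\end{lemma}

\begin{proof}
All estimates in Steps 1 and 2 hold w.o.p.

\emph{Step 1: block inversion.} By \eqref{eq:op}, $\|QSQ-sQ\|=o(1)$. Let $W_0=(QSQ+P)^{-1}-P$, $Z=-W_0SX$ and $Y=X+Z$, and denote the rows of $Z$ and $Y$ by $z_i$ and $y_i$. Then $X^\top Z=0$ and $QSY=0$. Consequently,
\[
W=W_0+Y\Gamma Y^\top,\qquad\Gamma=(Y^\top SY)^{-1}=(X^\top X)^{-1}X^\top WX(X^\top X)^{-1}.
\]
Expanding the inverse and using that $P$ has rank $n$, we obtain
\begin{equation}\label{eq:W0}
\|sW_0-Q\|=o(1),\qquad\|sW_0-I-B\|_F=o(\sqrt{d\tau}).
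\end{equation}
The $i$th row of $SX$ is $(S\Sigma)_{ii}x_i-s\xi_i$, and $SX$ is $CL$-Lipschitz on $\cG_\lambda$ by Lemma~\ref{lem:typ}(b). By (F1), the numbers $(S\Sigma)_{ii}$ are within $CL^2/\sqrt n$ of a common value. The entries of $X^\top\Xi$ are $CL\sqrt d$-Lipschitz there. Its mean is rotation invariant and traceless, hence zero. Thus $\|X^\top\Xi\|_F\le d^{2/3}$ and $\|P\Xi\|_F=o(\sqrt{d\tau})$. Since $W_0X=0$, it follows that
\begin{equation}\label{eq:Z}
\|Z-\Xi\|_F=o(\sqrt{d\tau}).
\end{equation}

\emph{Step 2: $\Gamma$ is nearly scalar.} Let $H=(n/d)^2X^\top WX+n^{-3}I$. Since $\|W\|\le d$, Lemma~\ref{lem:stab}(b) gives
\[
\|\nabla(\log H)[V]\|_F\le\|H^{-1/2}\,\nabla H[V]\,H^{-1/2}\|_F\le C\|V\|_F.
\]
By invariance, $\E\log H=(\log\varrho)I$ for some $\varrho>0$. An $n\times n$ Gaussian matrix with covariance at most $CI/n$ has bounded expected norm, so (F3) gives $\E\|\log(H/\varrho)\|\le C$.

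The eigenvalues $y$ of $WS'$ satisfy $\log^2y\le y+1/y-2\le\Delta$. Hence $W\preceq e^{\sqrt\Delta}W'$, and the logarithms of the extreme eigenvalues of $H$ are $C\sqrt L$-Lipschitz on $\cG_\lambda$. By (F1), $c\varrho I\preceq H\preceq C\varrho I$. Moreover, $\varrho\le C$, because $\tr(\Gamma Y^\top Y)\le d$ and $Y^\top Y\succeq X^\top X$.

If $\varrho\le n^{-2}$, set $\vartheta=0$. This case occurs whenever $\limsup\mu_B<1$, since $\|W\|$ is then bounded. The matrix $N=Y\Gamma Y^\top$ is positive-semidefinite, with diagonal entries at most one and trace at most $Cd/n^2$. Therefore, $\sum\phi_{ij}N_{ij}^2\le\sum\phi_{ij}N_{ii}\le Cd/n$.

Suppose instead that $\varrho>n^{-2}$. Then $c\varrho I\preceq\Gamma\preceq C\varrho I$, and $W_{ii}=1$ gives $|y_i|\le Cn$. For a second instance, write $S'Y'=X'C'$, where $\|C'\|\le C$. Then
\[
QS(Y-Y')=-Q(S-S')Y'-Q(X'-X)C',\qquad P(Y-Y')=P(X-X')-(P-P')Z'.
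\]
We have $\|P-P'\|_F\le C\sqrt{n/d}\,\|X-X'\|_F$, $\|Z'\|\le C\sqrt{d/n}$ and $\Delta\ge c\varrho\|W_0^{1/2}(S-S')Y'\|_F^2$. It follows that
\[
\|Y-Y'\|_F\le C\big(\sqrt{\Delta/\varrho}+\|X-X'\|_F\big).
\]
This inequality and its infinitesimal form show that $\sqrt\varrho\,Z$ is regular.

The diagonal conditions in \eqref{eq:kkt} imply
\[
\mathcal L(\Gamma):=\frac1d\sum_i(y_i^\top\Gamma y_i)\,y_iy_i^\top=\frac1d\sum_i\big(1-(W_0)_{ii}\big)\,y_iy_i^\top .
\]
The coefficients of $\mathcal L$ and the right side are $d^{-1/2+o(1)}$-Lipschitz on the invariant event where the preceding estimates hold. They are therefore within $d^{-1/2+o(1)}$ of their means on that event. The mean of the right side is scalar. The mean $\bar{\mathcal L}$ commutes with rotations, and for symmetric $V$,
\[
\ip{V}{\bar{\mathcal L}V}=\E|y_1|^4\,\frac{\tr(V)^2+2\|V\|_F^2}{n(n+2)}\ge\frac{\|V\|_F^2}{n^2},
\]
because $\|Y\|_F^2\ge d$. Hence $\|\Gamma-\vartheta I\|\le d^{-1/3}$ for a deterministic $\vartheta$ of order $\varrho$.

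In both cases, $\hat Z=\sqrt\vartheta\,Z$ is regular and
\begin{equation}\label{eq:W}
W=W_0+\vartheta YY^\top+N,\qquad\sum\phi_{ij}N_{ij}^2=o(d\tau),\qquad\tr(N)=o(d).
\end{equation}
Taking traces gives $1-\vartheta=1/s+o(1)$. Since $\|Z\|_F^2\le Cd\tau$ and $\sum_i\ip{z_i}{x_i}=0$, (F1) gives
\begin{equation}\label{eq:rows}
\max_i|\hat z_i|\le C\sqrt\tau,\qquad\max_i|\ip{\hat z_i}{x_i}|\le CL^{3/2}/\sqrt n .
\end{equation}

\emph{Step 3: the quadratic term.} Let $p_{ij}=\chi_{ij}\ip{\hat z_i}{\hat z_j}/\alpha$. We show that, for every $\delta>0$,
\begin{equation}\label{eq:p}
\E\big(|p_{12}|-\delta w_{12}\big)_+^2=o(n/d).
\end{equation}
Project the rows of the extension of $\hat Z$ onto the ball in \eqref{eq:rows}. Then $|p_{12}|\le C\sqrt n$. The gradient of $\ip{\hat z_1}{\hat z_2}/\alpha$ is at most $C\sqrt n$ w.o.p., and always at most $C\sqrt{nL}$.

By invariance, $\E[p_{12}\mid x_1,x_2]=m(u_{12})$ for some function $m$. Moving $x_2$ along a great circle through $x_1$ gives
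\[
|m(u)-m(0)|\le C\sqrt\tau\,|u|+o(1)\qquad(-1/\tau<u\le L),
\]
where the bound $\pi\ge d^{-3}$ controls the exceptional event. The range $u>L$ is negligible by \eqref{eq:dens}. Since $P\hat Z=0$ w.o.p., Lemma~\ref{lem:spec}(b) gives $\ip{\res(\lambda_c)}{\hat Z\hat Z^\top}=o(d\tau)$. Taking expectations yields $\E[(u_{12})_+m(u_{12})]=o(n/d)$. Hence $m(0)=o(1)$, and $|m(u_{12})|\le\delta w_{12}/2$ for $u_{12}\le L$.

Apply Lemma~\ref{lem:low} to $\min\{1,(u_{ij}+M+1)_+\}\ip{\hat z_i}{\hat z_j}/\alpha$ for degrees up to $\log n$. Apply (F2), conditionally on $x_1,x_2$, to the higher degrees. This gives
\[
\E\big[(p_{12}-m)^2;\,u_{12}\ge-M\big]\le d^{-6/5}+\frac{C_M\,n}{d\log n}=o(n/d).
\]
For an integer $j\in[M,3L]$, use (F3) with $q=j$, again conditionally on $x_1,x_2$. Together with \eqref{eq:dens}, it gives
\[
\E\big[|p_{12}-m|^j;\,-j-1\le u_{12}<-j\big]\le(C\sqrt j)^j\,n/d .
\]
The range $u_{12}<-M$ thus contributes at most $\frac nd\sum_{j\ge M}j^2\big(C/(\delta\sqrt j)\big)^j$ to \eqref{eq:p}. Letting $M\to\infty$ proves \eqref{eq:p}.

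\emph{Step 4: conclusion.} Substitute \eqref{eq:W} into the definition of $U$. By \eqref{eq:W0}, \eqref{eq:Z}, \eqref{eq:rows} and Lemma~\ref{lem:typ}(c),
\[
h_e=-\frac\gamma\alpha\big(\ip{a_{ie}}{\xi_i}+\ip{a_{je}}{\xi_j}\big)-\frac{p_e}{1-\vartheta}+R_e,\qquad\sum_e\phi_eR_e^2=o(nd)\quad\text{w.o.p.}
\]
The first term has $\phi$-weighted sum of squares at most $C\|\Xi\|_F^2/\alpha^2\le Cnd$. Both bounds in \eqref{eq:h} now follow from \eqref{eq:p}.
\end{proof}

\begin{lemma}\label{lem:cond}
Assume \eqref{eq:hyp}, and let $\theta,\kappa,\sigma,D$ be given by \eqref{eq:par}. Then
\[
s=\frac1{1-\theta}+o(1),\qquad\mu_B=\frac D\kappa+o(1),\qquad\E f_1\le(10+o(1))n.
\]
Furthermore, for every bounded Lipschitz $\psi$,
\begin{equation}\label{eq:mean}
\frac1n\,\E\sum_{j\ne1}\varphi_{1j}\,\psi(u_{1j},\chi_{1j}B_{1j}/\alpha)=D\,\E\psi(\mathsf U,\mathsf E/\kappa)+o(1).
\end{equation}
\end{lemma}

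\begin{proof}
Let $\tilde\lambda=\lambda/(1-\vartheta)$, $\nu=(\tilde\lambda-\lambda_c)/\alpha$ and $r_e=u_e-\nu+h_e=(\chi_eU_e-\tilde\lambda)/\alpha$. The conditions \eqref{eq:kkt} give the exact identities
\begin{equation}\label{eq:soft}
B_e=\mathrm{soft}_{\tilde\lambda}(U_e),\qquad
\varphi_e=e^{-(1-\vartheta)L(\tilde\lambda-|U_e|)_+/\alpha}\le e^{-cL(\nu-u_e-|h_e|)_+}.
\end{equation}
On $\cE_0$, we have $-\nu\le|B_e|/\alpha+|h_e|$. Summing squares and using \eqref{eq:op} and \eqref{eq:h} gives $\nu\ge-C$.

If $M$ is large and $u_e<-M$, then $\nu-u_e\ge w_e/2$. Hence either $|h_e|\ge w_e/4$ or $\varphi_e\le e^{-cLw_e/4}$. By \eqref{eq:h} with $\phi=\varphi$ and Lemma~\ref{lem:typ}(a),
\begin{equation}\label{eq:tight}
\E\sum_{e\notin\cE_M}w_e\varphi_e\le(C/M+o(1))\,nd .
\end{equation}
Pass to a subsequence along which $\vartheta$, $\mu_B$ and $\nu$ converge, allowing $\nu\to\infty$.

\emph{The case $\nu\to\infty$.} By \eqref{eq:dens} and \eqref{eq:h}, the expected number of $e\in\cE_M$ with $u_e+|h_e|\ge\nu/2$ is $o(nd)$. Thus \eqref{eq:soft} and \eqref{eq:tight} give $\E f_1=o(n)$. Lemma~\ref{lem:spec}(a) and the Cauchy--Schwarz inequality then give $\mu_B\to0$. Hence $\vartheta=0$, $\lambda=\tilde\lambda$ and $D\to0$, and all the claims follow.

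\emph{The case of finite $\nu$.} Use Lemma~\ref{lem:qp} with the limits of $\gamma$ and $\nu$, and for now let $\kappa,\sigma,D$ be given by \eqref{eq:state}. On $\cE_M$, put $b=r_+$. Then $b_e=\chi_eB_e/\alpha$ unless $\chi_eU_e<0$. This exception forces $|h_e|\ge1/\tau-M$, so it concerns $o(nd)$ edges in expectation.

Write $\Xi/\alpha=\cA b+\zeta$. The vector $\zeta$ is generated by the edges of $\supp(S)$ that are exceptional or lie outside $\cE_M$. Their expected number is at most $(C/M+o(1))nd$. Lemma~\ref{lem:typ}(c) and Lemma~\ref{lem:spec}(a) with $y=M^{1/4}$ give $\E|\zeta|^2\le(CM^{-1/2}+o(1))nd$, with $C$ independent of $M$. By \eqref{eq:h},
\[
r-r^*=-\gamma\cA^\top\big(\cA(b-b^*)+\zeta\big)+R,\qquad\E|R|^2=o(nd).
\]
Since $|b-b^*|^2\le\ip{b-b^*}{r-r^*}$, it follows that
\[
|b-b^*|^2+\gamma|\cA(b-b^*)|^2\le\gamma|\zeta|^2+|R|^2 .
\]
Consequently, for fixed $M_0$,
\begin{equation}\label{eq:close}
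\E|b-b^*|^2+\E\sum_{e\in\cE_{M_0}}(r_e-r_e^*)^2\le\big(C_{M_0}M^{-1/2}+o(1)\big)nd .
\end{equation}
Letting $M\to\infty$ in Lemma~\ref{lem:qp}(a) proves \eqref{eq:mean} for functions $\psi$ that vanish for $b\le\delta$.

Consider next the pairs with $\chi_eB_e/\alpha\le2\delta$. A nonexceptional such pair in $\cE_{M_0}$ has either $|r_e|\le2\delta$ or $\varphi_e\le e^{-cL\delta}$. By \eqref{eq:tight}, \eqref{eq:close} and Lemma~\ref{lem:qp}(b), the expected $\varphi$-mass of all these pairs is at most $(C/M_0+C_{M_0}\delta+o(1))nd$. Letting $\delta\to0$ and then $M_0\to\infty$ proves \eqref{eq:mean} in general.

It remains to identify the parameters. Lemma~\ref{lem:spec}(a) provides uniform integrability, so
\[
\mu_B=\frac dn\,\E\Big[\frac{\chi_{12}B_{12}}\alpha(1+\tau u_{12})\Big]\longrightarrow\frac D\kappa=\mu .
\]
Since $S\succ0$, \eqref{eq:op} implies $\mu\le1$.
\begin{itemize}
\item If $\mu<1$, then $\vartheta=0$. Thus $\lambda=\tilde\lambda$, $\kappa=1$, $\sigma=0$ and $D=e^{-\nu}<1$, in agreement with \eqref{eq:par}.
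\item If $\mu=1$, then $\eta=\lim\vartheta=\lim\theta$, because $\tilde\lambda/\lambda_c\to1$. Thus $D=\kappa=1+2\eta$ and $\sigma=2\eta/\sqrt\kappa$. If $\eta>0$, then $\lambda<\lambda_c$. If $\eta=0$, then $\nu\to0$ and $\lambda\le\lambda_c+o(\alpha)$. In both cases the values agree with \eqref{eq:par}.
\end{itemize}
Finally, \eqref{eq:mean} and \eqref{eq:tight} give $\E f_1/n\to D\,\E(1+(-\mathsf U)_+)$. This is at most $10$, since $D\le3$ and $\sigma^2\le4/3$.
\end{proof}

\section{Proofs of the Main Results}\label{app:end}

\noindent{\bf Proof of Theorem~\ref{thm:law}} Lemma~\ref{lem:cond} holds along every sequence satisfying \eqref{eq:hyp}. Its error terms are therefore uniform over the values of $\lambda$ that satisfy \eqref{eq:hyp}. We now verify this hypothesis on all of $[\epsilon\lambda_c,\lambda_{\max}]$, descending in steps of length $d^{-10}$.

At $\lambda_{\max}$, we have $S=I$ and $f_i\le1$ on $\Omega$, so $\cG_{\lambda_{\max}}=\Omega$. Suppose that \eqref{eq:hyp} holds at $\lambda$. By \eqref{eq:op} and Lemma~\ref{lem:cond}, $\E\|S\|\le1/\epsilon+o(1)$ and $\E f_i\le(10+o(1))n$. Apply (F1) with Lemma~\ref{lem:stab}, noting that $L^{9/2}n^{3/4}=o(n)$. Outside a subset of $\cG_\lambda$ of probability at most $2(d+1)e^{-4L^2}$,
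\[
\|S\|\le2/\epsilon,\qquad\max_if_i\le11n .
\]
By Lemma~\ref{lem:stab}(a), these bounds imply $\cG_{\lambda'}$ for every $\lambda'$ within $d^{-10}$ of $\lambda$. The probability lost over all steps is at most $d^{12}e^{-4L^2}\le e^{-L^2}$. The induction therefore continues to $\epsilon\lambda_c$, and w.o.p.\ all the events $\cG_\lambda$ hold simultaneously.

On these events, the pairs at a vertex with $u_{ij}<-M$ have $\varphi$-mass at most $Kn/M$. We may thus assume that $\psi$ vanishes for $u\le-M$. Lemma~\ref{lem:stab}(c), (F1) and a union bound show that \eqref{eq:mean} holds without the expectation, at all vertices and all grid values of $\lambda$. Lemma~\ref{lem:stab}(a) extends it to the intermediate values. By Lemma~\ref{lem:cond}, the factor $1/s$ in $B$ can be replaced by $1-\theta$.

The choice $\psi(u,b)=(1-|b|/\delta)_+$ shows that the pairs with $S_{ij}=0$ have $\varphi$-mass at most $(9\delta+o(1))n$ at each vertex. Since $\delta$ is arbitrary and $\varphi=1$ on $\supp(S)$, the theorem follows for $\lambda\le\lambda_{\max}$. For larger $\lambda$, we have $S=I$ on $\Omega$ and $D=o(1)$.\hfill$\blacksquare$

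\vspace{2mm}
\noindent{\bf Proof of Theorem~\ref{thm:count}} The first statement is Theorem~\ref{thm:law} with $\psi=1$. For the second, we may assume that $D$ is bounded away from zero, since otherwise both sides are small.

The correlations are pairwise independent. Hence the number of pairs with $u_e>y$ is $(e^{-y}+o_P(1))nd/2$, uniformly over $y\ge-2$. The $k$th largest $u_e$ is therefore $-\log D+o_P(1)$. Since $\mathsf U$ has density at most one, Theorem~\ref{thm:law} extends to the indicators of $\{u>y\}$, uniformly over $y$ in a compact set. The limiting fraction of common edges is
\[
\PP\big(\mathsf E+\sigma\mathsf N>\sigma^2/2\big)=\Phi(-\sigma/2)+\E\big[e^{\sigma\mathsf N-\sigma^2/2};\,\mathsf N<\sigma/2\big]=2\Phi(-\sigma/2).
\]
This completes the proof.\hfill$\blacksquare$

\vspace{2mm}
\noindent{\bf Proof of Theorem~\ref{thm:closed}} Write $\res=\res(\max\{\lambda,\lambda_c\})$. On $\Omega$, we have $A_{ij}=-(1+o(1))\res_{ij}$ for $i\neq j$. Pass to a subsequence along which $D$ converges.

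Suppose that the limit is positive, and write it as $e^{-\nu}$. Since $\sigma\to0$ and $\kappa\to1$, the law in Theorem~\ref{thm:law} tends to that of $(\nu+\mathsf E,\mathsf E)$. The graph $\supp(\res)$ consists of the pairs with $u_e>\nu+o(1)$ and has $(D+o_P(1))nd/2$ edges. Hence the two graphs differ in $o_P(nd)$ edges, and $S_e+\res_e=o(\alpha)$ on all but $o_P(nd)$ of their edges. By Lemma~\ref{lem:spec}(a) and \eqref{eq:dens}, $\|S+\res\|_{F,\mathrm{off}}^2=o_P(d\tau)$, whereas $\|\res\|_F^2$ is of order $d\tau$.

Suppose now that $D\to0$. By \eqref{eq:op} and Lemma~\ref{lem:cond}, $\bar B=I-S$ has norm $o(1)$ w.o.p. Thus $W=I+\bar B+N$ with $\|N\|_F=o(\|\bar B\|_F)$. The conditions \eqref{eq:kkt} become
\[
\bar B_{ii}=-N_{ii},\qquad\bar B_{ij}=\mathrm{soft}_\lambda(\Sigma_{ij}-N_{ij}).
\]
It follows that $\|\bar B-\res\|_F\le\|N\|_F=o(\|\res\|_F)$.

Let $\bar k\to\infty$ be the expected number of edges of $\supp(\res)$, and let $\alpha'=1/(n\lambda)$. By pairwise independence, the actual number is $(1+o_P(1))\bar k$. The calculation behind \eqref{eq:dens} shows that $\E\|\res\|_F^2\le C\bar k\alpha'^2$, and that at most $C\delta\bar k$ pairs in expectation have $|\Sigma_e|$ within $\delta\alpha'$ of $\lambda$. Every other mismatched pair has $|N_e|\ge\delta\alpha'$, so there are $o_P(\bar k)$ of them. Letting $\delta\to0$ completes the proof.\hfill$\blacksquare$

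\vspace{2mm}
\noindent{\bf Proof of Corollary~\ref{cor:iff}} Along a subsequence on which $D$ is bounded away from zero, the formula follows from Theorem~\ref{thm:count}. If $D\to0$, it follows from Theorem~\ref{thm:closed}, because the thresholded graphs are nested. The overlap tends to one exactly when $\theta\to0$. By Theorem~\ref{thm:count}, this is equivalent to $k\le(1+o_P(1))nd/2$.\hfill$\blacksquare$

\end{document}
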